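# A quasianalyticity criterion for the global convergence of the Polak–Ribière–Polyak method under local strong Wolfe line searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical counterexamples for the Polak–Ribière–Polyak (PRP) method prescribe one bad sequence of steps, so they leave open whether a better line search would succeed. We settle this question for all strong Wolfe constants $0<\delta<\sigma<1$ and for *local* searches, which include the usual bracketing procedures started from a short trial step. The PRP coefficient is used unchanged unless the new direction fails the sufficient descent test. On a quasianalytic function with bounded level sets, every local strong Wolfe search drives the gradients to zero, and the same holds for the Hestenes–Stiefel method. Conversely, in a dimension depending on the constants of the method, every non-quasianalytic Denjoy–Carleman class contains a function with bounded level sets on which PRP fails for *every* choice of local strong Wolfe steps. The failure occurs from an open set of starting points, and all directions have sufficient descent.

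**Keywords:** Conjugate gradient methods; Strong Wolfe line search; Sufficient descent property; Global convergence; Quasianalytic functions

## 1. Introduction

Conjugate gradient (CG) methods solve the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

while storing only a few vectors. With $g_k=\nabla f(x_k)$, they compute

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1.2}$$

The step length is usually required to meet the strong Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{1.3}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{1.4}$$

where $0<\delta<\sigma<1$. The PRP coefficient (Polak and Ribière, 1969; Polyak, 1969) and the HS coefficient (Hestenes and Stiefel, 1952) are

$$\beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad \beta_k^{HS}=\frac{g_k^T(g_k-g_{k-1})}{d_{k-1}^T(g_k-g_{k-1})}.$$

For a fixed $c\in(0,1)$, a direction has sufficient descent if

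$$g_k^Td_k\le-c\|g_k\|^2. \tag{1.5}$$

Conditions (1.3) and (1.4) do not ensure (1.5) for these coefficients (see Hager and Zhang, 2006).

Powell (1984) showed that PRP and HS can fail with exact searches, even when the first local minimizer is taken. Diao (2026) obtained failure for arbitrary Wolfe constants, on a function with unbounded level sets. One remedy is to change the coefficient. Gilbert and Nocedal (1992) proved convergence for its positive part under (1.5), and Dai et al. (1999) showed that nonnegativity and boundedness of the level set cannot be dropped from that theory. Yousif et al. (2022) proved convergence when $|\beta_k|\le\mu\|g_k\|^2/\|d_{k-1}\|^2$ and $\sigma<1/(4\mu)$, and they cut off PRP and HS to fit this bound.

Another remedy is to change the search. Grippo and Lucidi (1997) made PRP convergent with a search that does not impose (1.4). Since the counterexamples above follow one prescribed sequence of steps, it is natural to ask whether a good choice *among the strong Wolfe steps* can do the same.

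We answer this for the following searches. Fix $\Xi\ge1$. A strong Wolfe step $\alpha_k$ is **local** if, whenever $\Xi|g_k^Td_k|/\|d_k\|^2\le\tau\le\alpha_k$, there is $\tau'\in[\tau/\Xi,\tau]$ with

$$f(x_{k+1})\le f(x_k+\tau'd_k)\le f(x_k)+\delta\tau'g_k^Td_k. \tag{1.6}$$

The shortest strong Wolfe step is local, so local steps exist when $f$ is bounded below. The standard bracketing and zoom procedure (Nocedal and Wright, 2006, Algorithms 3.5 and 3.6) also returns local steps, provided its first trial is at most $\Xi|g_k^Td_k|/\|d_k\|^2$ and each expansion is by a factor of at most $\Xi$. Indeed, its successful expansion trials supply the points $\tau'$.

A **run** is any sequence (1.2) with local strong Wolfe steps, in which $d_k$ is reset to $-g_k$ only when (1.5) fails. The steps may be chosen at random, or with complete knowledge of $f$. A run that reaches a stationary point counts as convergent.

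Section 2 states the criterion and proves the convergence half. That half builds on two classical ideas: steps tend to zero on functions that are constant on no segment (Ortega and Rheinboldt, 1970, Section 14.1), and PRP benefits from vanishing steps (Powell, 1977). The main work is the converse, in Sections 3 and 4. As in Powell (1984), the iterates approach a segment on which $f$ is constant. The new feature is that the function corrects the disturbances caused by every permitted choice of steps, even when $\sigma$ is close to $1$.

## 2. A criterion for global convergence

Let $M=(M_j)$ be nondecreasing and logarithmically convex, with $M_0=1$. The Denjoy–Carleman class $C^M$ consists of the smooth functions that satisfy $|\partial^\nu f|\le A^{|\nu|+1}|\nu|!\,M_{|\nu|}$ on each compact set, with $A$ depending on $f$ and the set. It is an algebra, contains the polynomials, and is stable under affine substitutions. It is called quasianalytic if

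$$\sum_{j\ge0}\frac{M_j}{(j+1)M_{j+1}}=\infty. \tag{2.1}$$

We use the Denjoy–Carleman theorem (Hörmander, 1990, Sections 1.3 and 1.4). Under (2.1), a $C^M$ function on $\mathbb R$ that vanishes to infinite order at a point is zero. Otherwise $C^M$ contains compactly supported cutoff functions. The real-analytic class, $M_j=1$, satisfies (2.1). The Gevrey classes, $M_j=(j!)^s$ with $s>0$, do not.

### 2.1. The global convergence

**Theorem 2.1:** *Let (2.1) hold and let $f\in C^M(\mathbb R^n)$ have bounded level sets. Then every PRP or HS run satisfies $g_k\to0$.*

**Proof:** On the convex hull of the initial level set, let $\Gamma$ bound $\|\nabla f\|$ and let $L$ be a Lipschitz constant of $\nabla f$. Put $f_\infty=\lim f(x_k)$. Condition (1.4) gives

$$\alpha_k\ge\frac{(1-\sigma)|g_k^Td_k|}{L\|d_k\|^2}, \tag{2.2}$$

so (1.3) implies $|g_k^Td_k|/\|d_k\|\to0$.

For $y\ne0$, the zeros of $\theta\mapsto f(x+\theta y)-f_\infty$ cannot accumulate. Otherwise this function would vanish identically by quasianalyticity, and a level set would contain a line.

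Suppose that $x_k\to x$ and $x_{k+1}-x_k\to y\ne0$ along a subsequence. For fixed $i$ and large $k$, we may use (1.6) with $\tau=2^{-i}\alpha_k$. In the limit, $f(x+\theta_iy)=f_\infty$ for some $\theta_i\in[2^{-i}/\Xi,2^{-i}]$. These zeros accumulate, a contradiction. Hence $x_{k+1}-x_k\to0$.

Now suppose that $x_{k_j}\to\bar x$ and that $\|\nabla f\|\ge\gamma>0$ on a closed ball centered at $\bar x$. By (1.4) and (1.5), both coefficients satisfy

$$|\beta_k|\le\frac{\|g_k\|\,\|g_k-g_{k-1}\|}{c(1-\sigma)\|g_{k-1}\|^2}.$$

Thus $|\beta_k|\le1/2$ when $k$ is large and $x_{k-1},x_k$ lie in the ball. Let $l_j\le\infty$ be the first exit time after $k_j$. By (1.3) and (1.5),

$$\sum_{k_j\le k<l_j}\alpha_k\le\frac{f(x_{k_j})-f_\infty}{\delta c\gamma^2}\longrightarrow0. \tag{2.3}$$

If $l_j=\infty$, the directions are bounded, and (2.2) contradicts (2.3). So $l_j$ is finite.

Let $\Pi_j$ be the projection onto $d_{k_j}^\perp$. By induction, $\|\Pi_jd_k\|\le2\Gamma$ for $k_j\le k<l_j$. By (2.3), the iterates therefore travel to the boundary of the ball within distance $o(1)$ of a line, in steps of length $o(1)$. Their limit points contain a segment on which $f=f_\infty$, again a contradiction. ∎

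### 2.2. The converse

**Theorem 2.2:** *For all $0<\delta<\sigma<1$, $c\in(0,1)$ and $\Xi\ge1$ there is $n_0$ with the following property. If (2.1) fails, there are $f\in C^M(\mathbb R^{n_0})$ with bounded level sets and Lipschitz gradient, a nonempty open set of starting points, and $\gamma_0>0$, such that every PRP run from this set satisfies (1.5) without any reset, and*

$$\|g_k\|\ge\gamma_0\qquad\text{for all }k\ge1.$$

Adding squares of further variables, started at zero, gives a bad function and starting point in every dimension $n\ge n_0$. The two theorems therefore yield the criterion.

**Theorem 2.3:** *Fix $\delta,\sigma,c,\Xi$ and $n\ge n_0$. The following are equivalent.*

1. *The class $C^M$ is quasianalytic.*
2. *For each $f\in C^M(\mathbb R^n)$ with bounded level sets and each $x_0$, every PRP run satisfies $g_k\to0$.*
3. *For each such $f$ and $x_0$, at least one PRP run satisfies $\liminf\|g_k\|=0$.*

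## 3. A limiting iteration and its building blocks

We now prepare the proof of Theorem 2.2. Fix $\varepsilon\in(0,1/5)$ with

$$\varepsilon\le\delta/4,\qquad 1-2\varepsilon>c,\qquad 1-2\varepsilon>\sigma(1+2\varepsilon).$$

### 3.1. The limiting iteration

The following iteration describes PRP on $f(t,w)=w\cdot G(t)$ near the axis $w=0$, as Section 4.4 will show. It is convenient to allow an extra term $h(t)$.

Let $I$ be a compact interval, and let $G:I\to\mathbb R^m$ and $h:I\to\mathbb R$ be continuous and piecewise $C^1$. A *slope* of a function at a point is any number between its two one-sided derivatives. For an affine map $\xi$, put $\|\xi\|=\max_I|\xi|+|\xi'|$. A subspace used as a subscript denotes orthogonal projection.

A *state* $(s,W,\kappa,p)$ consists of $s\in I$, an affine map $W:\mathbb R\to\mathbb R^m$, and numbers $\kappa\ne0$ and $p>0$. Its *profile* is $\varphi=h+W\cdot G$. The search goes from $s$ in the direction $\operatorname{sign}\kappa$.

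A *barrier* with parameter $x>0$ consists of the points ahead of $s$ at distances in $[x,\Xi x]$, provided they are interior to $I$ and all satisfy $\varphi(t)>\varphi(s)-\delta p|t-s|$. A *landing* is a point $s_+$ ahead of $s$ and not beyond any barrier, together with a slope $S$ of $\varphi$ there, such that

$$\varphi(s_+)\le\varphi(s)-\delta p|s_+-s|,\qquad |S|\le\sigma p. \tag{3.1}$$

The next state is given by

$$
\begin{gathered}
q=1-\frac{G(s_+)\cdot G(s)}{|G(s_+)|^2},\qquad \kappa_+=\frac\kappa q,\qquad p_+=|\kappa_+|-S\operatorname{sign}\kappa_+,\\
W_+(t)=W(t)-(t-s_+)\,\frac{\kappa_+G(s_+)}{|G(s_+)|^2}.
\end{gathered} \tag{3.2}
$$

We call $\kappa_+G(s_+)/|G(s_+)|^2$ the *kick*. Note that $-p_+\operatorname{sign}\kappa_+$ is a slope of the new profile at $s_+$.

A state is *regular* if $p>c|\kappa|$, all slopes of $\varphi$ at $s$ exceed $\sigma p$ in modulus, a barrier exists, and $G(s_+)\ne0$ and $q\ne0$ at every landing.

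### 3.2. Cells

A *cell* is an interval of length $\Delta$ divided into seven zones. In units of the first zone, their lengths are as follows.

| ramp | turn | cliff | glide | approach | wall | last ramp |
|---|---|---|---|---|---|---|
| $1$ | $L_1$ | $1$ | $L_2$ | $1$ | $9\Xi$ | $1$ |

The point $s^\circ$ between the approach and the wall is the *stop*. The glide will make $p$ so small that the search ending at the stop is almost exact, whatever $\sigma$ is. The essential point is that the disturbance of $W$ stays bounded however small $p$ becomes.

We use a subspace $B\subset\mathbb R^m$ containing orthonormal vectors $a,b,e$. A state *enters the cell with strength $K$* if:

- $\kappa=K$ and $G(s)\perp a,e$;
- $s$ lies between $0$ and $9\Xi+2$ units to the left of the cell;
- $-p$, and all slopes of $\varphi$ from $s$ up to the cell, lie in $[-(1+2\varepsilon)K,-(1-2\varepsilon)K]$.

**Lemma 3.1:** *There are $L_1,L_2,P$ and $\dim B$ depending only on $\delta,\sigma,\Xi,\varepsilon$, and a constant $C$ depending also on $I,\Delta$, with the following property. Let $0<K_+\le K$ and $0<r\le\bar r$, and let $W^\circ$ be affine. Let $u=Ub+v$ with $v\perp B$, where $|U|\ge Cr$ if $v=0$ and $|U|\ge C\bar r$ otherwise. Then $G$ and $h$ can be defined on the cell, with $h$ prescribed at the left end and $G$ vanishing at both ends and taking values in $B+\mathbb Rv$, so that the following hold whenever $\|\xi_B\|\le r$ and $\|\xi\|\le\bar r$.*

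1. *From a state entering with strength $K$ and $W=W^\circ+\xi$, all states are regular, with barriers in the cell, until a landing at $s^\circ$ occurs after boundedly many steps. The resulting state enters the next cell with strength $K_+$ and line $W^\circ-(t-s^\circ)u+\xi_+$. Here $\xi_+-\xi$ has values in $B$, and $\|(\xi_+)_B\|\le Cr$.*
2. *Let $F$ be the profile of $W^\circ$ before the stop and of $W^\circ-(t-s^\circ)u$ after it. Then $|F'|\le PK$, and $F'=-(1-\varepsilon)K$ on the first ramp.*
3. *On the cell, $|(\xi\cdot G)'|\le\varepsilon K/2$ and $|G_B|+|G_B'|\le CK/r$. The remaining component of $G$ and its derivative are at most $CK/|U|$.*

**Proof:** Multiplying $G,h,\kappa,p$ by a common positive factor preserves the iteration. So does a common rescaling of $t,W,h$. We may thus take $K=1$ and unit ramp length, at the cost of constant factors in $r,\bar r$. We take $U>0$; for $U<0$, reverse the signs of the vectors in $B$. We specify $F$, which determines $h$.

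*Step 1: the turn.* Put $t=0$ at the start of this zone, and set there

$$G(t)=\gamma\,(\exp(t)\,e-a),\qquad F'(t)=-(1-\varepsilon)\max(1-t,0),\qquad\gamma=c_1/r.$$

On the ramp, $G$ is linear. On the cliff, it passes linearly to the initial value of the glide, whose norm will be at most $\gamma$. For small $c_1$, we have $|(\xi\cdot G)'|\le\varepsilon/2$ on these three zones.

There is no landing before the turn, because $1-2\varepsilon>\sigma(1+2\varepsilon)$. Up to the end of the turn, the decrease over a distance $x$ is at most $2(9\Xi+4)+\varepsilon x/2$, whereas (3.1) requires at least $\delta x/2$. Taking $L_1=6\Xi(9\Xi+4)/\delta$ gives a barrier with parameter $L_1/\Xi$.

The first landing $s_1$ is therefore in the turn. It has $q=1$, $\kappa_+=1$ and $p_+\in[1-\varepsilon/2,2]$, and its kick $u_1$ has norm at most $1/\gamma$. For $t\ge s_1$ in this zone,

$$u_1\cdot G(t)=\frac{1+\exp(t+s_1)}{1+\exp(2s_1)},\qquad \frac{d}{dt}\big[(t-s_1)\,u_1\cdot G(t)\big]\ge1+(t-s_1).$$

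Since $F'$ increases at rate at most $1$, the new profile has slopes at most $-p_+ +\varepsilon<-\sigma p_+$. So there is no second landing in the turn.

On the cliff, the contribution of $u_1$ to the slope is bounded in terms of $L_1$ alone. Set $F'=-P$ there, with $P\ge4$ large enough that all slopes are at most $-2$. There is then no landing on the cliff. The decrease from $s_1$ to its end is at most a constant $C_1$ depending only on $L_1$.

*Step 2: definition of the glide.* Put

$$\Theta_1=6\Xi(C_1+4P)/\delta,\qquad\omega=1/(4\Theta_1),\qquad L_2=1+1/\omega.$$

Parametrize the glide by $\theta\in[0,\Theta]$, where

$$\frac{dt}{d\theta}=\ell(\theta)=\frac{\exp(-\omega\theta)+\omega\exp(-\omega(\Theta-\theta))}{1-\exp(-\omega\Theta)}.$$

Its length is $L_2$ for every $\Theta$. Fix $\Theta_{\min}\ge4\Theta_1$ so large that, for $\Theta\ge\Theta_{\min}$, we have $\ell\le2$ and the *exit range* $[\Theta-2\Theta_1,\Theta]$ has $t$-length less than $1$. Also, $\ell\ge1/2$ on $[0,\Theta_1]$, and $\ell$ varies by a factor less than $2$ on $\theta$-intervals of length $\Theta_1$. Set

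$$F'(t)=-PE(\theta),\qquad E(\theta)=\max\{\exp(-\theta),\ \exp(\theta-2\Theta+2\Theta_1)\}.$$

Fix $0<\theta_0<\log\frac{1-\varepsilon}{\sigma(1+\varepsilon)}$. Choose a smooth partition of unity $\psi(\theta-i\theta_0/2)$, $i\in\mathbb Z$, with $\psi\ge0$ supported in $(-\theta_0/2,\theta_0/2)$. Take an integer $J>2+4\Theta_1/\theta_0$. Let $B$ have the orthonormal basis $b_0,\dots,b_{J-1},b',e$, and put

$$\Gamma(\theta)=\sqrt{2J}\sum_i\psi(\theta-i\theta_0/2)\,b_{i\bmod J},\qquad a,b=\frac1{\sqrt2}\Big(\frac{b_0+\dots+b_{J-1}}{\sqrt J}\pm b'\Big).$$

Then

$$a\cdot\Gamma=b\cdot\Gamma=1,\qquad\Gamma(\theta)\cdot\Gamma(\theta')=0\quad\text{if }\theta_0\le\theta'-\theta\le2\Theta_1. \tag{3.3}$$

Let $H=c_2\exp(-\Theta)/r$ and $A_0=H\exp(-\Theta)$, where $0<c_2\le c_1$. Define $G=A(\theta)\Gamma(\theta)$, with

$$A=A_0/|\Gamma|^2\ \text{ on }[0,\Theta_1],\qquad A=H\ \text{ on the exit range}.$$

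Interpolate so that $A$ is comparable to $A_0\exp\theta$ and $|dA/d\theta|\le CA$, uniformly in $\Theta$.

If $\|\xi_B\|\le C_2r$, then $|(\xi\cdot G)'|\le CC_2rA/\ell\le C'C_2c_2\exp(-\theta)$. Once $C_2$ is fixed below, we choose $c_2$ so that this is at most $\varepsilon\exp(-\theta)/2$. All corresponding profiles then have slopes in

$$[-(1+\varepsilon)PE(\theta),\,-(1-\varepsilon)PE(\theta)]. \tag{3.4}$$

*Step 3: passage through the glide.* The decrease from $s_1$ up to $\theta=\Theta_1$ is at most $C_1+4P$. This gives a barrier with parameter $3(C_1+4P)/\delta$, so the next landing has $0<\theta<\Theta_1$. Wherever it occurs, (3.3) gives $q=1+\gamma/A_0$. Hence $\kappa$ becomes

$$\hat\kappa=A_0/(A_0+\gamma).$$

After a landing at $\theta$, the number $-p$ lies in (3.4), and $p\ge\hat\kappa$. If $\theta\le\Theta-2\Theta_1$, the decrease over $[\theta,\theta+\Theta_1]$ is at most $3p\ell(\theta)$. That interval therefore contains a barrier with parameter $4\ell(\theta)/\delta$.

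By (3.4), successive landings in the glide are more than $\theta_0$ apart. They are at most $2\Theta_1$ apart, and none occurs at $\Theta$, where $E$ attains its maximum over the exit range. Thus (3.3) gives $q=1$ for all these steps.

The kick at $\theta$ has norm $\hat\kappa/|G|\le C\exp(-\theta)/\gamma$. All kicks so far therefore have total norm at most $Cr$, independently of $\Theta$ and $c_2$. This fixes $C_2$ and justifies (3.4) by induction.

*Step 4: the stop.* Since $U\ge Cr$, continuity gives $\Theta\ge\Theta_{\min}$ with

$$\hat\kappa+UH=K_+. \tag{3.5}$$

Set $G=K_+u/|u|^2$ on the wall, and interpolate linearly on the approach and the last ramp. Put $F'=-\varepsilon K_+$ on the approach and $F'=-(1-\varepsilon)K_+$ after the stop. The profile of $W^\circ$ then has slope $\varepsilon K_+$ on the wall.

On the exit range, $p$ and all slopes have modulus at most $CrH\le CrK_+/U$. By the assumption on $U$, these quantities are at most $\varepsilon K_+/4$, and so is $|(\xi\cdot G)'|$ on the last three zones.

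A search from the exit range thus has a barrier with parameter $9$, and its only possible landing outside the glide is $s^\circ$. There $q=1-UH/K_+=\hat\kappa/K_+$. Hence $\kappa_+=K_+$ and the kick is $u$. Since $u\perp a,e$, the new state enters the next cell. The remaining bounds follow from the definitions. ∎

The next variant makes the kick respond to the incoming line.

**Lemma 3.2:** *Let $y\perp B$ be a unit vector, $Q\ge1$, $\mu>0$ and $u=Z(y+b/\sqrt Q)$. For large $Z$, the cell can be modified so that its last landing is within $O(1/Z)$ of $s^\circ$ and $\xi_+$ acquires the additional term*

$$\tau\big[(1+Q(t-s^\circ))\,y+b/\sqrt Q\big]+o(1)\,y,\qquad \tau=-\frac\mu Q\big(\xi_y'+Q\xi_y(s^\circ)+\nu\big). \tag{3.6}$$

*Here $\xi_y=\xi\cdot y$ and $|\nu|\le Cr\sqrt Q+2|\xi_y(s^\circ)|+1$. As $Z\to\infty$, the error term and the $y$-components of $G,G'$ tend to zero uniformly. The other conclusions of Lemma 3.1 are unchanged.*

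**Proof:** On $|t-s^\circ|\le D/Z$, put

$$u(t)=Z\big[(1-Q(t-s^\circ))\,y+b/\sqrt Q\big],\qquad G(t)=K_+u(t)/|u(t)|^2,$$

and give the profile of $W^\circ$ the slope $K_+Q(t-s^\circ)/(\mu(1+1/Q))$. Attach the approach and the wall at the ends of this interval. Since $u(t)\cdot b=U$ is constant, (3.5) gives $\kappa_+=K_+$ and the kick $u(s_+)$ at every landing in it.

At $t=s^\circ+\tau/Z$, the slope of the incoming profile, multiplied by $Z(1+1/Q)/K_+$, equals

$$\frac{Q\tau}\mu+\xi_y'+\frac{Q(Q-1)}{Q+1}\xi_y(s^\circ)+\frac{\xi_b'}{\sqrt Q}+\frac{2Q^{3/2}}{Q+1}\xi_b(s^\circ)+o(1).$$

The same multiple of $p$ is at most $Cr\sqrt Q$. Choose $D$ large, independently of $Z$. Then the endpoints are not landings, and (3.1) gives the formula for $\tau$.

Finally, $(t-s^\circ)u(s^\circ)-(t-s_+)u(s_+)$ is the term displayed in (3.6). The outgoing slopes are $-K_++o(1)$ in the small interval and $-(1-\varepsilon)K_++o(1)$ after it. ∎

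**Remark 3.1:** The inequalities that locate the landings have room to spare, and a fixed cell takes boundedly many steps. Both proofs therefore tolerate sufficiently small errors in the entering state, in the one-sided derivatives of the profiles, and in the updates (3.2). The landings remain in the same zones, and exactly at $s^\circ$ in Lemma 3.1. In particular, the values of $q$ computed from $G$ remain exactly those found above.

### 3.3. Contracting the error

**Lemma 3.3:** *Let $Y\perp B$ be a subspace, $r\ge1$ and $r_Y,\zeta>0$. A row of $15\dim Y$ cells of common strength, with $G\in B\oplus Y$, can be built so that any entering line $W=\xi$ with $\|\xi_B\|\le r$ and $\|\xi_Y\|\le r_Y$ leaves with*

$$\|\xi_B\|\le Cr,\qquad\|\xi_Y\|\le\zeta,$$

*and with its other components unchanged. Moreover, $|G_Y|+|G_Y'|\le\zeta$. The constant $C$ and the bound on $|G_B|+|G_B'|$ do not depend on $r_Y$ or $\zeta$.*

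**Proof:** Place each cell of Lemma 3.2 between two cells of Lemma 3.1 with kicks $-u/2$. The stops are equally spaced, so the three prescribed changes of $W^\circ$ sum to zero. For each vector $y$ of an orthonormal basis of $Y$, use five such triples, with middle stops $s_1<\dots<s_5$.

Let $R$ be large. Taking $\mu=\Lambda/Q$, with $Q$ and then $Z$ large, realizes the map

$$\xi_y\mapsto\xi_y-\Lambda\,\xi_y(s)(t-s) \tag{3.7}$$

up to an error of norm $1/R$. If $t'<s<t''$ and $\Lambda=(s-t')^{-1}+(t''-s)^{-1}$, the new value at $t''$ is $-\frac{t''-s}{s-t'}\xi_y(t')$. This is the imaging rule for a thin lens. Apply the following five operations.

1. Use (3.7) with $\Lambda=R$. Then $\xi_y(s_1+1/R)=O(1/R)$ and $\xi_y'=O(R)$.
2. Image $s_1+1/R$ to $t'=s_3-1/R$. Then $\xi_y(t')=O(1/R)$ and $\xi_y'=O(R)$.
3. Use (3.6) with $Q=R$ and $\mu=1/2$. The value at $t'$ remains $O(1/R)$, and the slope becomes $-(R\xi_y(t')+\nu)/2=O(\sqrt R)$. Here $\tau=O(1)$.
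4. Image $t'$ to $t''=s_5-R^{-3/4}$. Then $\xi_y(t'')=O(1/R)$ and $\xi_y'=O(\sqrt R)$.
5. Use (3.7) with $\Lambda=R^{3/4}$. The slope becomes $-R^{3/4}\xi_y(t'')+O(1/R)$. Both it and the value at $s_5$ are $O(R^{-1/4})$.

Thus $\|\xi_y\|=O(R^{-1/4})$. In every operation, $|\tau|/\sqrt Q\le1$ for large parameters. Each cell therefore multiplies the bound on $\xi_B$ by a fixed constant. Taking $R$ and all the numbers $Z$ large completes the proof. ∎

## 4. A function on which every run fails

Let $N=\mathbb R^3$ and $X=N\oplus B$, and let $Y$ be a second copy of $X$. On $\mathbb R^m=X\oplus Y$, let $w\mapsto w^*$ exchange the two copies. Write $W^\dagger(t)=W(-t)^*$.

We construct $G$ with $G^\dagger=G$. A pass to the right will contract the error in $Y$ and enlarge the error in $X$ by a fixed factor. The return pass will do the opposite.

### 4.1. The reference path

In $N$, put $e_1=(1,0,0)$, $v=(-3,2,1)/8$ and $z=(5,1,0)/8$. For large $T$ and small $\rho>0$, take

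$$(t_0,t_1,t_2,t_3)=(-T,-1,1+\rho,T),$$

$$w_0=e_1-(T-1)v,\qquad w_1=e_1,\qquad w_2=z^*,\qquad w_3=\tfrac12w_0^*.$$

For $i=1,2,3$, let $W_i$ be the line through $(t_{i-1},w_{i-1})$ and $(t_i,w_i)$. Let $W_4=\frac12W_1^\dagger$, and define $u_i$ by $W_{i+1}=W_i-(t-t_i)u_i$. As $T\to\infty$ and $\rho\to0$,

$$u_1\to\tfrac18(1,2,1)-\tfrac12z^*,\qquad u_2\to\tfrac1{16}(2,3,1)^*-\tfrac12e_1,\qquad Tu_3\to-\tfrac18(1,1,0)^*.$$

Hence the products $w_i\cdot u_i$ tend to $1/8$, $13/128$ and $-1/128$. Also,

$$\pi_1=\frac{W_2^\dagger(t_1)\cdot u_1}{w_1\cdot u_1}\to\frac78,\qquad \pi_2=\frac{w_2\cdot u_2}{W_1^\dagger(t_2)\cdot u_2}\to\frac{13}{16}.$$

Fix $T>3\Xi+3$ and $\rho<1/(8\Xi)$ so that the products have these signs and $\pi_1,\pi_2$ are within $0.01$ of their limits. Prescribe the following strictly decreasing values.

| $t$ | $-T$ | $-t_2$ | $-1$ | $1$ | $t_2$ | $T$ |
|---|---|---|---|---|---|---|
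| $F(t)$ | $1$ | $0.98$ | $0.96$ | $0.96\pi_1$ | $0.98\pi_2$ | $1/2$ |

Set

$$K_i=\frac{F(t_i)|u_i|^2}{w_i\cdot u_i},\qquad G_i=\frac{K_iu_i}{|u_i|^2},\qquad K_0=-2K_3.$$

Then $K_0,K_1,K_2>0>K_3$, and

$$w_i\cdot G_i=F(t_i),\qquad W_2^\dagger(t_1)\cdot G_1=F(1),\qquad W_1^\dagger(t_2)\cdot G_2=F(-t_2). \tag{4.1}$$

Let $I=[-\Xi T-3,\Xi T+3]$.

### 4.2. The definition of $G$

**The cells.** Fill the three *blocks*

$$[-T,-1-2\rho],\qquad[t_1,t_1+\Delta],\qquad[t_2,t_2+\Delta]$$

with cells, where $\Delta<\rho/2$ divides the length of the first block. The blocks and their mirror images are disjoint. Their entering strengths are $K_0,K_1,K_2$, and all outgoing strengths equal a small number $K_*$.

By Lemma 3.1(2), $F$ varies by less than $0.01$ on each block when $K_*$ and $\Delta$ are small. Extend $F$ piecewise linearly through the prescribed values. We can arrange slope $-\varepsilon|K_i|$ just before $t_i$ and slopes at most $-s_*$ outside the blocks, where $0<s_*\le\varepsilon\min|K_i|$ is independent of $K_*$ and $\Delta$. Fix $K_*\le s_*/20$ small enough, and then fix $\Delta$.

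After the first cell, and within $t<-3\Xi-2$, insert the row of Lemma 3.3. In every other cell use Lemma 3.1 with $W^\circ=0$ and $u=Crb$, and afterwards count this kick as part of $\xi$. Start with $r=1$.

Each of these operations multiplies $r$ by a fixed constant, and so will the passage through each $t_i$, by (4.3) below. Consequently, an initial bound $\|\xi_X\|\le1$ gives a bound $\|\xi_X\|\le r_*$ throughout, with $r_*$ independent of $r_Y$ and $\zeta$. Take $r_Y=8r_*$. The number $\zeta$ will be small.

Call the map defined on the cells $G_s$. Extend it by $G_s^\dagger=G_s$, and by zero elsewhere. Let $\phi_i$ equal the cell function $h$ on block $i$, and $F$ on the rest of $[t_{i-1},t_i]$. To the right of $t_i$, continue $\phi_i$ as a fixed convex piecewise linear function with initial slope $\varepsilon|K_i|$ and $\phi_i(t_i+\rho)\ge2$.

**Producing the functions $h$.** Put

$$I_1=[-T,-\tfrac12],\qquad I_2=[-1,3\Xi],\qquad I_3=[t_2,\Xi T+2].$$

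We claim that there is a continuous, piecewise $C^1$ map $G_c=G_c^\dagger$, with values in $N\oplus N^*$, such that

$$W_i\cdot G_c=\phi_i\ \text{ on }I_i,\qquad G_c(t_i)=G_i,\qquad G_c(t)\in N\ \text{ for }t\le-3\Xi-1. \tag{4.2}$$

The equations and their mirror images prescribe at most three inner products at each $t$. For $0\le t\le1$, the vectors involved are among $W_2,W_2^\dagger,W_1^\dagger$. For $t>1$, they are among $W_2,W_3,W_1^\dagger$.

The vectors $w_0,w_1,w_2$ and their starred copies form a basis of $N\oplus N^*$. The lines $W_2,W_3,W_1^\dagger,W_2^\dagger$ use the respective pairs

$$(w_1,w_2),\qquad(w_2,w_0^*),\qquad(w_0^*,w_1^*),\qquad(w_1^*,w_2^*).$$

The vectors involved are therefore independent, except at a vertex $\pm t_i$, where two lines meet.

Near $t_i$, on the side where the profiles of both $W_i$ and $W_{i+1}$ are prescribed, they differ by $K_i(t-t_i)$, by Lemma 3.1(2). We may thus replace the second equation by $u_i\cdot G_c=K_i$. The resulting system has independent rows, and $G_i$ solves it at $t_i$ by (4.1).

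Near a vertex, take the solution closest to its prescribed value. Elsewhere, take local least-norm solutions. Gluing with a symmetric partition of unity proves (4.2). At the last stop of each block, use the least-norm solution itself, whose size is bounded independently of $r_Y$ and $\zeta$.

**The vertices.** Let $s$ be the last stop of block $i$, so that $G_s(s)=K_*b/(Cr)$. Define $U_i$ by

$$u_i\cdot G_c(s)+U_i\,b\cdot G_s(s)=K_i-K_*;\qquad\text{then }|U_i|\le C'r. \tag{4.3}$$

For small $\eta>0$, put

$$G=G_c+\eta^{-1}G_s+G_v. \tag{4.4}$$

Here $G_v=G_v^\dagger$ and its derivative are $O(\eta)$. It is supported near the vertices, away from the landings in the cells, and is chosen so that

$$G(t_i)=K_i\,\frac{u_i+\eta U_ib}{|u_i+\eta U_ib|^2}.$$

### 4.3. One pass

From now on, the limiting iteration uses (4.4) and $h=0$. Let $\mathcal K$ be the compact set of states $(s,W_1+\eta\xi,K_0,p)$ with

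$$|s+T|\le\eta^2,\qquad\|\xi_X\|\le1,\qquad\|\xi_Y\|\le r_Y,\qquad|p-K_0|\le\varepsilon K_0/2.$$

**Lemma 4.1:** *Choose $\zeta$ and then $\eta$ sufficiently small. Every sequence of steps from $\mathcal K$ passes through regular states and lands at $T$ after boundedly many steps, with $-0.6K_0<\kappa<0$. Reflecting the final state and multiplying $W,\kappa,p$ by $K_0/|\kappa|$ gives a state that satisfies the inequalities defining $\mathcal K$ strictly. The same holds if $G(s)$ is replaced by $0$ in the first value of $q$.*

**Proof:** Suppose that the current line is $W_i+\eta\xi$. On $I_i$ we have $W_i\cdot G_s=0$, so its profile is

$$\phi_i+\xi\cdot G_s+O(\eta),$$

with the same error in the one-sided derivatives.

For successive landings in a block, all mixed products of $G_c$ and $G_s$ vanish by (4.2). Thus $q$ differs by $O(\eta^2)$ from its value for $G_s$. The first step of a block also has $q=1+O(\eta^2)$, because the value of $G$ at the vertex is orthogonal to $a,e$. This remains true after an initial shift of $\eta^2$, or if $G(s)$ is replaced by $0$. Each kick is $\eta$ times the kick for $G_s$, up to $O(\eta^2)$.

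Remark 3.1 now applies to the variable $\xi$. The iteration reaches the last stop of the block with

$$\kappa=K_*(1+O(\eta^2)),\qquad p\le2K_*,\qquad\|\xi_Y\|\le\zeta+o(1).$$

Consider the next search. On the mirror blocks, Lemmas 3.1(3) and 3.3 give $|(\xi\cdot G_s)'|\le C\zeta+o(1)$, which we make less than $s_*/4$. On the block following $t_i$, if there is one, this quantity is at most $\varepsilon K_i/2+o(1)$.

There is no landing in the remainder of block $i$. From its end to $t_i$, the slopes are below $-s_*/3$, and after $t_i$ they exceed $s_*/3$. The profile starts at a value at most $1+o(1)$, and is at least $2-o(1)$ on $I_i$ beyond $t_i+\rho$. There are therefore barriers in $I_1,I_2,I_3$ with respective parameters $4\rho$, $3$ and $T$. The only possible landing is $t_i$.

At that landing, (4.3) gives $q=K_*/K_i$ exactly. Hence $\kappa_+=K_i(1+O(\eta^2))$, the kick is $u_i+\eta U_ib+O(\eta^2)$, and $\big|p_+-|\kappa_+|\big|\le2K_*$. For $i<3$, the state enters the next block, up to errors that vanish with $\eta$.

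For $i=3$, the normalizing factor is $2+O(\eta^2)$, and $2W_4^\dagger=W_1$. The normalized state has $s=-T$ and

$$\|\xi_X\|\le2\zeta+o(1),\qquad\|\xi_Y\|\le2r_*+o(1),\qquad|p-K_0|\le4K_*+o(1).$$

These bounds imply the required strict inequalities. ∎

Fix such $\zeta$ and $\eta$. All landings lie in a compact set on which $G$ does not vanish, so $|G|\ge2\gamma_0$ there for some $\gamma_0>0$.

### 4.4. Proof of Theorem 2.2

Mollification followed by polynomial approximation in $C^1$ gives polynomial maps $G^{(l)}\to G$, uniformly on $I$, with uniformly bounded derivatives. If $t_l\to t$, every limit point of $(G^{(l)})'(t_l)$ lies on the segment between the one-sided derivatives of $G$ at $t$. By symmetrizing, we may assume that $(G^{(l)})^\dagger=G^{(l)}$. Put

$$f_l(t,w)=w\cdot G^{(l)}(t),\qquad n_0=m+1.$$

**Comparison with PRP.** To an iterate $(s,w)$ with gradient $g$ and direction $d=D(1,V)$, associate

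$$W(t)=w+(t-s)V,\qquad\kappa=\|g\|^2/D,\qquad p=-g^Td/|D|.$$

Along the search line, $f_l=W\cdot G^{(l)}$. Conditions (1.3) and (1.4) become (3.1), and (1.5) becomes $p\ge c|\kappa|$.

Suppose that $W,\kappa,p$ are of order $\lambda$. Then $g_+=(O(\lambda),G^{(l)}(s_+))$, and the PRP formula gives

$$\beta D=\frac{\|g_+\|^2}{\kappa}\Big(1-\frac{g_+^Tg}{\|g_+\|^2}\Big),\qquad D_+=\beta D+O(\lambda),$$

$$D_+V_+=\beta DV-G^{(l)}(s_+),\qquad g_+^Td_+=-\|g_+\|^2+\beta DS.$$

Thus, after division of $W,\kappa,p,S$ by $\lambda$, the update tends to (3.2) as $\lambda\to0$ and $l\to\infty$, provided the limits of $G(s_+)$ and $q$ are nonzero.

Call an iterate *good* if $\lambda=\kappa/K_0\in(0,1/l]$ and $(s,W/\lambda,K_0,p/\lambda)\in\mathcal K$. We claim the following for all large $l$. Every run from a good iterate reaches, after boundedly many steps, the mirror image of a good iterate whose scale is at most $2\lambda/3$. Along the way there is no reset, and all new gradients have norm at least $\gamma_0$.

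Otherwise, choose counterexamples with $l\to\infty$ whose normalized initial states converge in $\mathcal K$. The limit is regular. Each of its barriers gives a barrier with the same parameter $x$ for large $l$, because barriers are defined by strict inequalities on compact sets. Moreover,

$$\Xi|g^Td|/\|d\|^2\le\Xi p/|D|\le\Xi x/|D|,$$

since $p=O(\lambda)$. Condition (1.6) therefore forbids passing the barrier.

Along a subsequence, the new positions and normalized slopes converge to a pair that satisfies (3.1) and lies beyond no barrier. Regularity excludes the position $s$ itself, so the pair is a landing. The new normalized states converge to the state given by (3.2).

Repeating this argument boundedly many times produces a pass as in Lemma 4.1. Its strict inequalities hold for large $l$, a contradiction. This proves the claim.

By the last sentence of Lemma 4.1, the same proof works if the initial gradient has norm at most $1/l$ and the first profile is perturbed by at most $\lambda/l$ in $C^1$. The proof uses the objective only up to the barriers, hence only on $I\times\{|w|\le1\}$.

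**The objective and the starting points.** The one-sided derivatives of $W_1\cdot G$ at $-T$ are $-(1\pm\varepsilon)K_0+O(\eta)$. For large $l$, there is therefore $s_0$ with $|s_0+T|<\eta^2$ and $(W_1\cdot G^{(l)})'(s_0)=-K_0$. Fix such an $l$ and a sufficiently small $\lambda>0$, and put $x_0=(s_0,\lambda W_1(s_0))$.

Let $y$ be the component of $\nabla f_l(x_0)$ orthogonal to $(1,\lambda v)$. Define

$$f(x)=\chi_1(x)f_l(x)+(1-\chi_1(x))\|x\|^2-\chi_2(x)\,y^T(x-x_0).$$

Here $\chi_1,\chi_2\in C^M$ are compactly supported cutoffs, which exist because (2.1) fails. The first equals $1$ near $I\times\{|w|\le1\}$. The second equals $1$ near $x_0$ and has very small support. Thus $f\in C^M$, its level sets are bounded, and its gradient is Lipschitz continuous.

The last term vanishes on the line $w=\lambda W_1(t)$ and makes $-\nabla f(x_0)$ point along that line. The initial data are $W=\lambda W_1$ and $\kappa=p=\lambda K_0$, and $\|g_0\|=O(\lambda)$. The extended claim applies to $x_0$ and, by continuity, to all nearby starting points.

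No later search meets the support of $\chi_2$ before the end of its barrier. In the first pass, these searches start to the right of that support. In later passes, the searched points near $t=-T$ have $|w|\le\frac34\lambda|w_0|$, whereas $|w|$ is close to $\lambda|w_0|$ on the support.

Finally, $f_l$ is invariant under the isometry $(t,w)\mapsto(-t,w^*)$, and PRP commutes with isometries. The claim therefore applies to every pass in turn. No reset occurs, and $\|g_k\|\ge\gamma_0$ for all $k\ge1$. ∎

## 5. Conclusions

For local strong Wolfe searches and functions with bounded level sets, in sufficiently large dimension, PRP with the descent reset converges throughout a Denjoy–Carleman class exactly when the class is quasianalytic. In that case every choice of steps succeeds, and no cutoff such as that of Yousif et al. (2022) is needed. In every other such class, a single function defeats all choices of local steps, for any prescribed Wolfe constants.

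The converse is proved for PRP only, and its dimension depends on $\delta,\sigma,c,\Xi$. It does not cover weak Wolfe steps or searches that violate (1.6).

## References

Dai, Y.H., Han, J., Liu, G., Sun, D., Yin, H., Yuan, Y., 1999. Convergence properties of nonlinear conjugate gradient methods. SIAM J. Optim. 10, 345–358.

Diao, R., 2026. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686.

Gilbert, J.C., Nocedal, J., 1992. Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim. 2, 21–42.

Grippo, L., Lucidi, S., 1997. A globally convergent version of the Polak–Ribière conjugate gradient method. Math. Program. 78, 375–391.

Hager, W.W., Zhang, H., 2006. A survey of nonlinear conjugate gradient methods. Pac. J. Optim. 2, 35–58.

Hestenes, M.R., Stiefel, E., 1952. Methods of conjugate gradients for solving linear systems. J. Res. Natl. Bur. Stand. 49, 409–436.

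Hörmander, L., 1990. The Analysis of Linear Partial Differential Operators I, second ed. Springer, Berlin.

Nocedal, J., Wright, S.J., 2006. Numerical Optimization, second ed. Springer, New York.

Ortega, J.M., Rheinboldt, W.C., 1970. Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York.

Polak, E., Ribière, G., 1969. Note sur la convergence de méthodes de directions conjuguées. Rev. Française Informat. Recherche Opérationnelle 3 (16), 35–43.

Polyak, B.T., 1969. The conjugate gradient method in extremal problems. USSR Comput. Math. Math. Phys. 9, 94–112.

Powell, M.J.D., 1977. Restart procedures for the conjugate gradient method. Math. Program. 12, 241–254.

Powell, M.J.D., 1984. Nonconvex minimization calculations and the conjugate gradient method. In: Lecture Notes in Mathematics 1066. Springer, Berlin, pp. 122–141.

Yousif, O.O.O., Mohammed, M.A.Y., Saleh, M.A., Elbashir, M.K., 2022. A criterion for the global convergence of conjugate gradient methods under strong Wolfe line search. J. King Saud Univ. Sci. 34, 102281.
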